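# Solution Sets of Variational Inclusions Involving (A, η)-Accretive Mappings in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the inclusion $a\in T(x)+\lambda M(x)$ in a real Hilbert space, where $M$ is $(A,\eta)$-accretive, $T$ is Lipschitz continuous, and the strong $\eta$-accretivity of $T$ is only required to offset the relaxation of $\lambda M$. Let $K=\sigma\tau/r$, where $A$ is $\sigma$-Lipschitz continuous and $r$-strongly $\eta$-accretive, and $\|\eta(x,y)\|\le\tau\|x-y\|$. If $K<2$ and a solution exists, we prove that $A$ maps the solution set onto the set of minimizers of a function which has a Lipschitz gradient and satisfies the Polyak–Łojasiewicz inequality. Hence the solution set is contractible, and an isolated solution is unique. For nonempty closed sets lying in a closed subspace of infinite codimension of a separable Hilbert space, we show that nothing more can be said. Each such set of minimizers is a solution set with $A=I$ and $K<2$, and each such closed set, without further restriction, is a solution set with $A=I$ and $K=2$. The kernels $\eta$ in these examples satisfy the above bound but are not claimed to be continuous.

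**Keywords**—$(A,\eta)$-accretive mapping, Resolvent operator, Variational inclusion, Solution set, Polyak–Łojasiewicz inequality, Sharp constant.

## 1. INTRODUCTION

Huang and Fang [1], Fang and Huang [2], and Verma [3] extended the resolvent method to maximal $\eta$-monotone, $H$-accretive, and $A$-monotone operators, respectively. Lan, Cho and Verma [4] unified these classes through $(A,\eta)$-accretive mappings, and solved the associated variational inclusions under a contraction condition which makes the solution unique. It is natural to ask what remains of uniqueness in the limiting case. For a maximal monotone operator, the zeros form a closed convex set [5,6], and convexity persists for certain star-monotone operators [7]. The closest nonconvex results that we know concern uniformly Lipschitzian mappings. Sędłak and Wiśnicki [8] showed that their fixed point sets are retracts when the Lipschitz constant is small. In Hilbert spaces, Ma [9] (see also Tingley and Tingley [10]) recently found the fixed point threshold $\pi/2$, which is attained by Baillon's example [11], and constructed a Hölder retraction below it. These results require a bound for all iterates, whereas [4] bounds only the individual resolvents.

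In this paper, we describe the solution sets in the limiting case in Hilbert spaces. The governing parameter is the number $K=\sigma\tau/r$ which comes from the resolvent estimate of [4]. For $K<2$, every nonempty solution set is, after the change of variable $A$, the set of minimizers of a Polyak–Łojasiewicz function with Lipschitz gradient (Theorem 3.1). We then construct $(I,\eta)$-accretive mappings with prescribed zeros (Theorem 4.1). Among the nonempty closed sets in a closed subspace of infinite codimension of a separable Hilbert space, exactly these sets of minimizers occur with $K<2$, and all sets occur with $K=2$. Thus neither the constant nor the conclusion of Theorem 3.1 can be improved. For example, the solution set can be a curve with no rectifiable subarc when $K<2$, and it can consist of two points when $K=2$.

## 2. PRELIMINARIES

Throughout, $\mathcal H$ is a real Hilbert space, $P_D$ is the metric projection onto a nonempty closed convex set $D$, and set-valued mappings are identified with their graphs.

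DEFINITION 2.1. (See [4].) *Let $\eta:\mathcal H\times\mathcal H\to\mathcal H$ and $A:\mathcal H\to\mathcal H$. Suppose that $M:\mathcal H\to2^{\mathcal H}$ satisfies*
$$\langle u-v,\eta(x,y)\rangle\ge c\|x-y\|^2,\qquad\forall (x,u),(y,v)\in M.$$
*Then $M$ is called $c$-strongly $\eta$-accretive if $c\ge0$, and $m$-relaxed $\eta$-accretive if $c=-m\le0$. In the second case, it is called $(A,\eta)$-accretive if also $(A+\rho M)(\mathcal H)=\mathcal H$ for all $\rho>0$.*

Given $a\in\mathcal H$ and $\lambda>0$, we consider the problem
$$a\in T(x)+\lambda M(x)\tag{2.1}$$
under the following assumptions.

- (H1) $\|\eta(x,y)\|\le\tau\|x-y\|$ for all $x,y$, and $A$ is $\sigma$-Lipschitz continuous and $r$-strongly $\eta$-accretive, with $r>0$.
- (H2) $M$ is $(A,\eta)$-accretive with relaxation constant $m\ge0$.
- (H3) $T:\mathcal H\to\mathcal H$ is Lipschitz continuous and $\lambda m$-strongly $\eta$-accretive.

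We call $K=\sigma\tau/r$ the *constant* of the problem.

REMARK 2.1. For $q=2$ and $T(x)=F(S(x),V(x))$, relations (4.6) and (4.8) of [4] show that $A-\rho T$ has a Lipschitz constant $c$ with $c\tau<r-\rho\lambda m$. Hence $T$ is strongly $\eta$-accretive with constant $(r-c\tau)/\rho>\lambda m$, and the solution is unique. Assumption (H3) admits the limiting constant $\lambda m$.

DEFINITION 2.2. *Let $K\ge1$. A mapping $N:\mathcal H\to2^{\mathcal H}$ is a $K$-operator if $I+\rho N$ is onto for all $\rho>0$ and*
$$\|x-y\|\le K\|x-y+\rho(u-v)\|,\qquad\forall(x,u),(y,v)\in N,\quad\rho>0.\tag{2.2}$$
*Equivalently, every $J_\rho=(I+\rho N)^{-1}$ is everywhere defined, single-valued and $K$-Lipschitz continuous.*

Minimizing over $\rho$, we see that (2.2) is equivalent to
$$\langle x-y,u-v\rangle\ge-\omega(K)\|x-y\|\,\|u-v\|,\qquad\omega(K)=\sqrt{1-K^{-2}}.\tag{2.3}$$
Angle conditions of this kind appear in finite dimensions in [12]. To perturb (2.3), we shall use the inequality
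$$\left\|\frac p{\|p\|}-\frac q{\|q\|}\right\|\le\frac{2\|p-q\|}{\|q\|},\qquad q\ne0,\tag{2.4}$$
where $0/\|0\|$ is read as $0$.

LEMMA 2.1.

(i) *If $N$ satisfies (2.2) and $I+\rho_0N$ is onto for one $\rho_0>0$, then $N$ is a $K$-operator. In particular, a Lipschitz mapping $N:\mathcal H\to\mathcal H$ satisfying (2.2) is a $K$-operator.*

(ii) *Assume (H1)–(H3), and let $\Sigma$ be the solution set of (2.1). Then $A$ is bi-Lipschitz onto its range, and $A(\Sigma)$ is the zero set of a $K$-operator with $K=\sigma\tau/r$.*

(iii) *The zero set of a $K$-operator is the solution set of a problem $0=M(x)$ satisfying (H1)–(H3), with $A=I$, $T=0$, $m=0$, $r=\sigma=1$, $\tau=K$, and $M:\mathcal H\to\mathcal H$ Lipschitz continuous.*

PROOF. (i) The inclusion $z\in x+\rho N(x)$ is equivalent to
$$x=J_{\rho_0}\big((\rho_0/\rho)z+(1-\rho_0/\rho)x\big).$$
The right side is a contraction if $K|1-\rho_0/\rho|<1$, and finitely many such steps reach any $\rho>0$. If $N$ is Lipschitz continuous, any small $\rho_0$ will do.

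(ii) Put $B=T+\lambda M-a$ and $N=\{(A(x),u):u\in B(x)\}$. For $u\in B(x)$, $v\in B(y)$ and $\rho\ge0$,
$$r\|x-y\|^2\le\langle A(x)-A(y)+\rho(u-v),\eta(x,y)\rangle.$$
Thus $\|x-y\|\le(\tau/r)\|A(x)-A(y)+\rho(u-v)\|$, which gives the assertion on $A$ and (2.2). By [4, Theorem 3.3], $(A+\rho\lambda M)^{-1}$ is $\tau/(r-\rho\lambda m)$-Lipschitz continuous for small $\rho$. Hence $x\mapsto(A+\rho\lambda M)^{-1}(z+\rho a-\rho T(x))$ is a contraction for small $\rho$, so $I+\rho N$ is onto. Now apply (i).

(iii) Let $M=I-J_1=\{(x+u,u):(x,u)\in N\}$. It has the same zeros as $N$. Since (2.3) is symmetric in $x-y$ and $u-v$, it is equivalent to $\|u-v\|\le K\|u-v+\rho(x-y)\|$ for all $\rho>0$. In this form, it shows that $M$ is $K$-Lipschitz continuous and also satisfies (2.3). So $M$ is a $K$-operator.

For $x\ne y$, let $w$ be the point of least norm of $\{x-y+\rho(M(x)-M(y)):\rho\ge0\}$. Then
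$$\|w\|\ge\|x-y\|/K,\qquad\langle w,x-y\rangle=\|w\|^2,\qquad\langle w,M(x)-M(y)\rangle\ge0.$$
It suffices to take $\eta(x,y)=\|x-y\|^2w/\|w\|^2$ and $\eta(x,x)=0$. ∎

DEFINITION 2.3. *A nonempty set $Z\subset\mathcal H$ is a Polyak–Łojasiewicz set (PŁ set) if $Z=f^{-1}(0)$ for a function $f:\mathcal H\to[0,\infty)$ with Lipschitz gradient such that $\|\nabla f\|^2\ge\mu f$ on $\mathcal H$ for some $\mu>0$.*

The next two lemmas use the gradient method of Polyak [13] and the regularization of Lasry and Lions [14], respectively.

LEMMA 2.2. *If $f\ge0$ has an $L$-Lipschitz gradient, then $\|\nabla f\|^2\le2Lf$. If $Z$ is a PŁ set, then there are a constant $C$ and a continuous retraction $\mathcal R:\mathcal H\to Z$ with $\|\mathcal R(x)-x\|\le C\operatorname{dist}(x,Z)$.*

PROOF. For $x^+=x-\nabla f(x)/L$, we have $0\le f(x^+)\le f(x)-\|\nabla f(x)\|^2/(2L)$. This proves the first assertion. If $f$ is as in Definition 2.3, we also get
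$$f(x^+)\le(1-\mu/(2L))f(x),\qquad\|x^+-x\|^2\le2f(x)/L\le\operatorname{dist}(x,Z)^2.$$
So the iterates of $x\mapsto x^+$ converge, uniformly on bounded sets, to the required retraction. ∎

LEMMA 2.3. *Let $d:\mathcal H\to[0,\infty)$ be $1$-Lipschitz continuous, with $d^2-\|\cdot\|^2$ concave. Put*
$$f(x)=\sup_z\left\{\tfrac12d(z)^2-\|z-x\|^2\right\}.$$
*Then $d^2/2\le f\le d^2$, and $f$ has a Lipschitz gradient. If, for some $\vartheta>0$,*
$$\sup_{\|e\|=1}\liminf_{t\downarrow0}\frac{d(z+te)-d(z)}t\ge\vartheta\qquad\text{whenever }d(z)>0,\tag{2.5}$$
*then $\|\nabla f\|^2\ge2\vartheta^2f$.*

PROOF. The bounds follow by taking $z=x$ and by using $d(z)\le d(x)+\|z-x\|$. The function $g=\|\cdot\|^2-d^2/2$ is continuous and strongly convex, and $f(x)=g^*(2x)-\|x\|^2$. So $\nabla f$ is Lipschitz continuous, the supremum is attained at a unique point $z$, and $\nabla f(x)=2(z-x)$ (see [6]). For $\|e\|=1$, maximality gives
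$$\tfrac12d(z+te)^2\le\tfrac12d(z)^2+t\langle\nabla f(x),e\rangle+t^2.$$
Hence (2.5) implies $\|\nabla f(x)\|\ge\vartheta d(z)$, while $f(x)\le d(z)^2/2$. ∎

## 3. SOLUTION SETS OF (A, η)-ACCRETIVE INCLUSIONS

In this section, $1\le K<2$, and we put
$$\gamma=\frac4{K^2}-1,\qquad\kappa=\frac{4\gamma}{3\pi},\qquad\vartheta=\frac\kappa{1+\kappa}>0.$$
The following estimate is obtained by varying the argument and the parameter of the resolvent together.

LEMMA 3.1. *Let $N$ be a $K$-operator, $0\in N(v)$, $v\ne0$, $\rho>0$ and $0<\ell\le1$. Suppose that*
$$\|x\|^2\ge(1-\ell^2)\|v\|^2\qquad\text{whenever }(x,u)\in N,\quad\|u\|\le3\|v\|/\rho.$$
*Then $p=J_\rho(0)$ satisfies $\|p\|^2\ge(1-\ell^2)\|v\|^2$ and*
$$\langle p,v\rangle\ge\vartheta\|p\|\,\|v\|-2\ell\|v\|^2.\tag{3.1}$$

PROOF. By scaling, assume $\|v\|=1$. For $0<\theta\le\pi/2$, write $s=\sin\theta$, $c=\cos\theta$, and put
$$x(\theta)=J_{\rho s}(cv),\qquad U(\theta)=\frac{cv-x(\theta)}s\in\rho N(x(\theta)).$$
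Since $J_{\rho s}(v)=v$, we have
$$\|x-v\|\le2(1-c),\qquad\|U\|\le3(1-c)/s\le3.\tag{3.2}$$
In particular, $\|x\|^2\ge1-\ell^2$ along the path, which ends at $p$. By (2.2) with parameter $\rho\sin\theta$,
$$\|x(\theta)-x(\theta')\|\le K\|(\cos\theta-\cos\theta')v-(\sin\theta-\sin\theta')U(\theta')\|.$$
So $x$ is Lipschitz continuous, and $x,U$ are differentiable almost everywhere.

Let $y=(cx-v)/s$. Differentiation of $x+sU=cv$ gives $sU'=y-x'$. Passing to the limit in (2.2) with parameter $3\rho s/2$, we obtain
$$\|x'\|\le K\left\|x'+\tfrac32sU'\right\|=\tfrac K2\|3y-x'\|,$$
that is,
$$2\langle x',y\rangle\le3\|y\|^2-\tfrac\gamma3\|x'\|^2.\tag{3.3}$$
Put $E=c(\|x\|^2+1)-2\langle x,v\rangle$. Then
$$E'=2s\langle x',y\rangle-s(\|x\|^2+1),\qquad s^2\|y\|^2=cE+s^2.$$
Hence (3.3) gives $sE'-3cE\le s^2(2-\|x\|^2-\frac\gamma3\|x'\|^2)$, or
$$\left(\frac{E+cs^2}{s^3}\right)'\le\frac{1-\|x\|^2-\frac\gamma3\|x'\|^2}{s^2}.\tag{3.4}$$
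By (3.2), as $\theta\to0$,
$$E+cs^2=c\|x-v\|^2-2(1-c)\langle x-v,v\rangle-(1-c)^2(2+c)=O(\theta^4).$$
Integrating (3.4), we therefore get
$$\frac\gamma3\int_0^{\pi/2}\frac{\|x'\|^2}{s^2}\,d\theta\le2\langle p,v\rangle+\int_0^{\pi/2}\frac{1-\|x\|^2}{s^2}\,d\theta.$$
By the Cauchy–Schwarz inequality, the left side is at least $\kappa\|p-v\|^2$. Also, $1-\|x\|^2\le\min\{4s^2,\ell^2\}$. So the last integral, split at $\ell/2$, is at most $2\ell+\ell^2\cot(\ell/2)\le4\ell$. Since $\|p-v\|^2\ge2\|p\|-2\langle p,v\rangle$, we conclude that $(1+\kappa)\langle p,v\rangle\ge\kappa\|p\|-2\ell$. This implies (3.1). ∎

THEOREM 3.1. *Assume (H1)–(H3) with $\sigma\tau/r<2$, and suppose that the solution set $\Sigma$ of (2.1) is nonempty. Then*

(1) *$A(\Sigma)$ is a PŁ set;*

(2) *there are a constant $C$ and a continuous retraction $\mathcal R:\mathcal H\to\Sigma$ with $\|\mathcal R(x)-x\|\le C\operatorname{dist}(x,\Sigma)$;*

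(3) *$\Sigma$ is contractible; in particular, an isolated solution is the only solution.*

PROOF. By Lemma 2.1, $Z=A(\Sigma)$ is the zero set of a $K$-operator $N$ with $K<2$. Put
$$Z_\varepsilon=\{x:\|u\|\le\varepsilon\text{ for some }u\in N(x)\},\qquad d(z)=\lim_{\varepsilon\downarrow0}\operatorname{dist}(z,Z_\varepsilon).$$
Then $d\le\operatorname{dist}(\cdot,Z)$, $d$ is $1$-Lipschitz continuous, and $d^2-\|\cdot\|^2$ is concave. The graph of $N$ is closed because $J_1$ is continuous, so $d^{-1}(0)=Z$. By Lemma 2.3, assertion (1) will follow from (2.5).

After a translation and a dilation, we may assume that $z=0$ and $d(0)=1$. Let $\delta>0$ be small. Choose $\varepsilon>0$ such that $\|x\|\ge1-\delta$ on $Z_\varepsilon$, and put
$$\rho=12/\varepsilon,\qquad p=J_\rho(0),\qquad\varepsilon'=\min\{\varepsilon/2,\ \delta/(2\rho)\}.$$
Consider any $(v,u)\in N$ with $\|u\|\le\varepsilon'$ and $\|v\|\le1+\delta$. Such pairs exist. Since $\|u\|+3\|v\|/\rho\le\varepsilon$, Lemma 3.1 applies to $N-u$ with $\ell=2\sqrt\delta$. The value at $0$ of the resolvent of $N-u$ is $J_\rho(\rho u)$, which is within $\delta$ of $p$. Hence $\|p\|\ge1/2$ for small $\delta$, and
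$$\langle p,v\rangle/\|p\|\ge\vartheta_\delta:=\vartheta-C_0\sqrt\delta$$
with an absolute constant $C_0$.

Let $e=-p/\|p\|$, $0<t\le\delta/2$ and $v\in Z_{\varepsilon'}$. If $\|v\|\le1+\delta$, then $\|v-te\|^2\ge\|v\|^2+2t\vartheta_\delta$. Otherwise, $\|v-te\|\ge1+t$. It follows that $d(te)^2\ge1+2t\vartheta_\delta$. Since $\delta$ is arbitrary, (2.5) holds.

To obtain (2), conjugate the retraction of Lemma 2.2 by the bi-Lipschitz mapping $A$. Assertion (3) follows from (2). ∎

REMARK 3.1. Theorem 3.1 replaces the convexity of the zero set of a maximal monotone operator, which corresponds to $A=I$, $\eta(x,y)=x-y$ and $K=1$. It places no restriction on the size of the Lipschitz constant of $T$.

EXAMPLE 3.1. PŁ sets can be fractal. By [15], there is a curve $\chi:\mathbb R\to\ell_2$ with $\|\chi(s)-\chi(t)\|=|s-t|^{0.99}$. We may place its range $Z$ in a closed subspace of infinite codimension. Put $d=\operatorname{dist}(\cdot,Z)$ and $\beta=(4^{-0.99}-1/4)^{1/2}<1/8$.

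Suppose that $\chi(s)$ and $\chi(t)$ are nearest points to $z\notin Z$, at distance $l$ from each other. The point $\chi((s+t)/2)$ is at distance $\beta l$ from their midpoint. Hence
$$d(z)\le\sqrt{d(z)^2-l^2/4}+\beta l,$$
which gives $l\le8\beta d(z)\le d(z)$. Fix a nearest point $v_0$ and let $e=(z-v_0)/d(z)$. Then $\langle e,z-v\rangle\ge d(z)/2$ for every nearest point $v$. Since bounded closed subsets of $Z$ are compact, (2.5) holds with $\vartheta=1/2$. Thus $Z$ is a PŁ set with no rectifiable subarc.

## 4. (A, η)-ACCRETIVE MAPPINGS WITH PRESCRIBED ZEROS

In this section, we write a given closed set as the intersection of a decreasing sequence of Lipschitz graphs. Each graph is the zero set of a simple operator, and we pass from one operator to the next by changing it only where its values are small. In Lemmas 4.1–4.4, we fix $1\le k<K\le2$.

DEFINITION 4.1. *A graph retraction with constant $k$ and base $D$ is a mapping $\pi=\varphi\circ P_D$, where $D$ is nonempty, closed and convex, $\varphi:D\to\mathcal H$ is $k$-Lipschitz continuous, and $\varphi(g)-g\perp D-D$ for all $g\in D$. It is called full if $D$ is a linear subspace. A vector $u$ is normal at $x$ if $\langle u,g-P_Dx\rangle\le0$ for all $g\in D$.*

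The range of $\pi$ is closed, $\pi$ fixes it pointwise, and $x-\pi(x)$ is normal at $x$. Orthogonal sums of graph retractions with constant $k$ again have constant $k$.

LEMMA 4.1. *Let $\pi$ be a graph retraction with constant $k$, and let $e=I-\pi$. Suppose that $u$ and $v$ are normal at $x$ and $y$, respectively, and that*
$$\langle e(x)-e(y),u-v\rangle\ge-\varepsilon\|x-y\|\,\|u-v\|,\qquad\varepsilon\ge0.$$
*Then*
$$\langle x-y,u-v\rangle\ge-\sqrt{\omega(k)^2+2\varepsilon}\,\|x-y\|\,\|u-v\|.$$
*In particular, $I-\pi$ is a $k$-operator.*

PROOF. Put $X=x-y$, $U=\rho(u-v)$ with $\rho>0$, $g=P_Dx-P_Dy$, and $w=\pi(x)-\pi(y)-g$. Normality gives $\langle g,U\rangle\ge0$. It also gives $P_D(x+\rho u)=P_Dx$ and $P_D(y+\rho v)=P_Dy$. Hence
$$\|w\|^2\le(k^2-1)\|g\|^2\le(k^2-1)\|X+U\|^2.$$
Since $X=e(x)-e(y)+g+w$,
$$\|X+U\|^2\ge\|X\|^2-2\varepsilon\|X\|\|U\|+2\langle w,U\rangle+\|U\|^2\ge\|X\|^2-2\varepsilon\|X\|\|U\|-\|w\|^2.$$
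Thus $\|X\|^2\le k^2\|X+U\|^2+2\varepsilon\|X\|\|U\|$. If the cosine of the angle between $X$ and $U$ is $-c<0$, choose $\rho$ so that $\|U\|=c\|X\|$. We get $1\le k^2(1-c^2)+2\varepsilon$, as required. The last assertion follows by taking $\varepsilon=0$ and using Lemma 2.1(i). ∎

We say that two mappings *agree for $\|u\|\ge\delta$* if their graphs contain the same pairs $(x,u)$ with $\|u\|\ge\delta$. Agreement for $\|u\|\le\delta$ is defined likewise.

DEFINITION 4.2. *Let $\pi,\pi'$ be graph retractions with constant $k$, and let $0<\delta'\le\delta/2$. A $(\delta,\delta')$-link from $\pi$ to $\pi'$ is a $K$-operator which agrees with $I-\pi$ for $\|u\|\ge\delta$ and, for some $\alpha\in(0,1]$, agrees with $\alpha(I-\pi')$ for $\|u\|\le\alpha\delta'$.*

LEMMA 4.2. *Let $N,V,S$ be $K$-operators. Suppose that $N$ agrees with $V$ for $\|u\|\le\delta$, and that $S$ agrees with $V$ for $\|u\|\ge\delta$. Then*
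$$\{(x,u)\in N:\|u\|\ge\delta\}\cup\{(x,u)\in S:\|u\|\le\delta\}$$
*is a $K$-operator. Consequently, a $(\delta,\delta')$-link from $\pi$ to $\pi'$ and a $(\delta',\delta'')$-link from $\pi'$ to $\pi''$ yield a $(\delta,\delta'')$-link from $\pi$ to $\pi''$.*

PROOF. Fix $\rho>0$. For each of the three operators, write $z=x+\rho u$ with $(x,u)$ in its graph, and denote the resulting vectors by $u_N(z),u_V(z),u_S(z)$. By uniqueness, $u_N=u_V$ if either has norm at most $\delta$, and $u_S=u_V$ if either has norm at least $\delta$. Hence the resolvent of the union equals that of $N$ on $\{z:\|u_V(z)\|\ge\delta\}$, and that of $S$ on $\{z:\|u_V(z)\|\le\delta\}$. These closed sets cover $\mathcal H$, and the two resolvents coincide on their intersection. A segment joining the two sets meets the intersection, so the resulting mapping is $K$-Lipschitz continuous.

For the last assertion, apply this at the level $\alpha\delta'$ to the first link, to $\alpha(I-\pi')$, and to $\alpha$ times the second link. ∎

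LEMMA 4.3. *There is $\varepsilon=\varepsilon(k,K)\in(0,1/4]$ with the following property. If $\varphi\circ P_G$ is a full graph retraction with constant $k$, and $D\subset G$ is nonempty, closed and convex, then for every $\delta>0$ there is a $(\delta,\varepsilon\delta/2)$-link from $\varphi\circ P_G$ to $\varphi\circ P_D$.*

PROOF. Take $\varepsilon=(\omega(K)-\omega(k))/4$. For $t\ge0$, let $p_t:G\to G$ move each point $g$ towards $P_Dg$ by the distance $\min\{t,\operatorname{dist}(g,D)\}$. This is the proximal mapping of $t\operatorname{dist}(\cdot,D)$, so it is nonexpansive. Put
$$V_t(x)=x-\varphi(p_t(P_Gx)).$$
It is $3$-Lipschitz continuous in $x$ and $2$-Lipschitz continuous in $t$.

We check that $V_t$ satisfies (2.2) with constant $k$. Write $x=g+w$ in $G\oplus G^\perp$, and let $f=\varphi-I$. The components of $x+\rho V_t(x)$ are
$$z_1=g+\rho(g-p_tg),\qquad z_2=(1+\rho)w-\rho f(p_tg).$$
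For the increments between two points, we get $\|\Delta g\|\le\|\Delta z_1\|$ and
$$\|\Delta w\|\le\max\{\|\Delta z_2\|,\sqrt{k^2-1}\,\|\Delta g\|\}.$$
These inequalities give (2.2).

Let $t(u)=\varepsilon\max\{\delta-\|u\|,0\}$. By the contraction principle, the equation $u=V_{t(u)}(x)$ defines a Lipschitz mapping $u=S(x)$. If $u=S(x)$ and $v=S(y)$, then $u-v$ differs from $V_{t(u)}(x)-V_{t(u)}(y)$ by at most $2\varepsilon\|u-v\|$. By (2.3), (2.4) and Lemma 2.1(i), $S$ is a $K$-operator.

Clearly, $S$ agrees with $V_0$ for $\|u\|\ge\delta$. If $\|u\|\le\varepsilon\delta/2$, then $\|u\|<t(u)$. In this case, each of the equations $u=V_{t(u)}(x)$ and $u=x-\varphi(P_Dx)$ forces $\operatorname{dist}(P_Gx,D)<t(u)$, so the two equations are equivalent. ∎

Next we link retractions whose bases are unrelated. For a Hilbert space $E$, let $E^{(n)}$ denote $E^n$ with the norm $(n^{-1}\sum\|x_i\|^2)^{1/2}$, and let $\pi^{(n)}$ act by $\pi$ in every coordinate. We shall change one coordinate at a time. For large $n$, this costs arbitrarily little in the constant.

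LEMMA 4.4. *Given $b,\delta>0$, there are $n\in\mathbb N$ and $\delta'>0$, depending only on $k,K,b,\delta$, with the following property. Let $E,E'$ be Hilbert spaces, and let $\pi_0,\pi_1$ be graph retractions of $E$ with constant $k$. Suppose that $\pi_1(E)\subset\pi_0(E)$, and that both ranges are within Hausdorff distance $b$ of the same closed subspace $L$. Then there is a $(\delta,\delta')$-link from $0\oplus\pi_0^{(n)}$ to $0\oplus\pi_1^{(n)}$ on $E'\oplus E^{(n)}$.*

PROOF. *Step 1. A path of retractions.* Let $\pi=\varphi\circ P_D$ be either $\pi_0$ or $\pi_1$, and let $G$ be the closed span of $D-D$. Every difference $w$ of two points of $\pi(E)$ satisfies $\|w\|\le k\|P_Gw\|$. By scaling, so does every $w\in L$. Hence $L'=P_GL$ is closed, and
$$Q=(P_G|_L)^{-1}P_{L'}$$
is a linear projection onto $L$. It is a graph retraction with base $L'$ and constant $k$.

The closed convex set $D$ is a translate of $P_G\pi(E)$, which is within Hausdorff distance $b$ of $L'$. Its recession cone therefore contains $L'$. So we can write $D=L'+g_0+D_0$, where $g_0\perp L'$ and $D_0\subset L'^\perp$ is a closed convex set of diameter at most $2b$ containing $0$. For $0\le s\le1$, put
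$$\pi^s=\varphi\circ P_{L'+g_0+sD_0}.$$
If $s>0$ and $P_{sD_0}x=sw$, then $P_{s'D_0}(x+(s'-s)w)=s'w$. Thus $\|P_{sD_0}x-P_{s'D_0}x\|\le4b|s-s'|$, and
$$\|\pi^s(x)-\pi^{s'}(x)\|\le8b|s-s'|.$$
At $s=0$ we obtain a graph retraction with base $L'$, and $Q\pi^0=Q$. Since $\pi^0$ takes values in $\pi(E)$, we have $\|\pi^0(x)-Qx\|\le3b$. Convex combinations of $\pi^0$ and $Q$ are graph retractions with base $L'$ and constant $k$.

In this way, each $\pi_i$ is joined in two stages to a linear projection $Q_i$ onto $L$. A convex combination of $Q_0$ and $Q_1$ is a projection onto $L$ of norm at most $k$. It is therefore a graph retraction, based on the orthogonal complement of its kernel. Moreover, $\|Q_0x-Q_1x\|\le4\operatorname{dist}(x,L)$.

Giving equal time to the five stages, we get graph retractions $\pi_\theta$, $0\le\theta\le1$, with constant $k$. The mappings $e_\theta=I-\pi_\theta$ satisfy
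$$\operatorname{dist}(x,L)-11b\le\|e_\theta(x)\|\le3\operatorname{dist}(x,L)+11b,\tag{4.1}$$
$$\|e_\theta(x)-e_{\theta'}(x)\|\le40|\theta-\theta'|\,(b+\operatorname{dist}(x,L)).\tag{4.2}$$

*Step 2. An increasing family of gauges.* By (4.1) and (4.2), there is an absolute constant $B\ge3$ such that $d_\theta(x)=B^\theta\|e_\theta(x)\|$ is nondecreasing in $\theta$ whenever $\operatorname{dist}(x,L)\ge12b$. Also $d_0\le d_1$ everywhere, because $e_0$ is $3$-Lipschitz continuous and vanishes at $\pi_1(x)$. Put
$$\psi_\theta=\min\Big\{d_1,\ \max_{\theta'\le\theta}d_{\theta'}\Big\}.$$
This function is continuous and nondecreasing in $\theta$, and $3B$-Lipschitz continuous in $x$. It equals $d_\theta$ if $\theta\in\{0,1\}$ or $\operatorname{dist}(x,L)\ge12b$. By (4.1), the function $\psi_\theta^2-d_\theta^2$ is therefore bounded by $C$ and $C$-Lipschitz continuous, where $C$ depends only on $b$.

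For real $t$, let $\bar t$ be the nearest point of $[0,1]$, and let $\theta_i=\overline{nt-i+1}$. For $x=(x',x_1,\dots,x_n)\in E'\oplus E^{(n)}$, define
$$\mathbf e_t(x)=(x',e_{\theta_1}(x_1),\dots,e_{\theta_n}(x_n)),\qquad W_t=\operatorname{diag}(B^{\bar t},B^{\theta_1},\dots,B^{\theta_n}),$$
$$\mathbf d_t(x)=\|W_t\mathbf e_t(x)\|,\qquad\Psi_t(x)=\Big(B^{2\bar t}\|x'\|^2+\frac1n\sum_i\psi_{\theta_i}(x_i)^2\Big)^{1/2}.$$
Then $\Psi_t$ is nondecreasing in $t$. At most one $\theta_i$ lies in $(0,1)$, so
$$|\Psi_t^2-\mathbf d_t^2|\le C/n,\qquad\operatorname{Lip}(\Psi_t^2-\mathbf d_t^2)\le C/\sqrt n.\tag{4.3}$$
Moreover, $\Psi_t=\mathbf d_t$ for $t\notin(0,1)$.

Choose $\varepsilon>0$ with $\sqrt{\omega(k)^2+2\varepsilon}+2\varepsilon\le\omega(K)$. Put $\delta_0=\delta/B$, and fix $n$ such that
$$C/n\le\delta_0^2/8,\qquad4C/(\delta_0\sqrt n)\le\varepsilon.$$

*Step 3. Definition of the link.* If $\mathbf e_1(x)\ne0$, let $t(x)$ be the unique solution of $\Psi_t(x)=\delta_02^{-t}$. By (4.3),
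$$\tfrac12\delta_02^{-t(x)}\le\mathbf d_{t(x)}(x)\le2\delta_02^{-t(x)}.\tag{4.4}$$
Put $\nu_t=W_t^2\mathbf e_t/\mathbf d_t$, with $\nu_t=0$ where $\mathbf e_t=0$. For a large $\Lambda$, to be chosen below, let
$$h(t)=\delta_02^{-t-\Lambda\bar t},\qquad S(x)=h(t(x))\,\nu_{t(x)}(x).$$
If $\mathbf e_1(x)=0$, put $t(x)=\infty$, $h(\infty)=0$ and $S(x)=0$.

We have $h(t(x))\le\|S(x)\|\le Bh(t(x))$. Further, $S=\mathbf e_0$ where $t(x)\le0$, and $S=\alpha\mathbf e_1$ where $t(x)\ge1$, with $\alpha=2^{-\Lambda}B^2$. We take $\Lambda$ so large that $\alpha\le1$. It follows that $S$ agrees with $\mathbf e_0$ for $\|u\|\ge\delta$, and with $\alpha\mathbf e_1$ for $\|u\|\le h(1)=\alpha\delta'$, where $\delta'=\delta/(2B^3)$.

*Step 4. $S$ is a $K$-operator.* Let $t=t(x)\le t'=t(y)$. We may assume that $t<\infty$. Put $u=S(x)$ and $v=h(t')\nu_t(y)$. These vectors are normal at $x$ and $y$ for the graph retraction $I-\mathbf e_t$, and
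$$0\le h(t)-h(t')\le\|W_t^{-1}u\|-\|W_t^{-1}v\|\le\|u-v\|.\tag{4.5}$$
We have $\Psi_t(y)\le\delta_02^{-t'}\le\Psi_t(x)$. Hence
$$\mathbf d_t(y)-\mathbf d_t(x)\le\varepsilon\|x-y\|.$$
Indeed, this is immediate for $t\notin(0,1)$. For $t\in(0,1)$, it follows from (4.3) and $\mathbf d_t(x)\ge\delta_0/4$. By the Cauchy–Schwarz inequality and (4.5),
$$\langle\mathbf e_t(x)-\mathbf e_t(y),u-v\rangle\ge(h(t)-h(t'))(\mathbf d_t(x)-\mathbf d_t(y))\ge-\varepsilon\|x-y\|\,\|u-v\|.$$
Lemma 4.1 now gives
$$\langle x-y,u-v\rangle\ge-\sqrt{\omega(k)^2+2\varepsilon}\,\|x-y\|\,\|u-v\|.\tag{4.6}$$

We compare $v$ with $S(y)$. They are equal if $t'=\infty$ or $\bar t=\bar t'$. Otherwise $t\le\bar t<\bar t'\le t'<\infty$, and $\mathbf d_{t'}(y)\le2\delta_0$. By (4.1) and (4.2),
$$\|W_t-W_{t'}\|+\|W_t\mathbf e_t(y)-W_{t'}\mathbf e_{t'}(y)\|\le C_1(\bar t'-\bar t).$$
Then (2.4) and (4.4) give $\|\nu_t(y)-\nu_{t'}(y)\|\le C_22^{t'}(\bar t'-\bar t)$. Here $C_1,C_2$ depend only on $n,b,\delta$. On the other hand,
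$$2^{t'}h(t')\le2h(\bar t'),\qquad h(t)-h(t')\ge\Lambda(\ln2)(\bar t'-\bar t)\,h(\bar t').$$
Taking $\Lambda\ge2C_2/(\varepsilon\ln2)$ and using (4.5), we obtain
$$\|S(y)-v\|\le\varepsilon\|u-v\|.$$
Together with (4.6) and (2.4), this proves (2.3) for $S$.

Finally, by (2.4) and (4.4),
$$\|S(x)-S(y)\|\le2\|u-v\|\le2B(h(t)-h(t'))+24B^2\|x-y\|.$$
The quantity $h(t)$ is a Lipschitz function of $\delta_02^{-t}$, and
$$\delta_0(2^{-t}-2^{-t'})\le\Psi_t(x)-\Psi_t(y)\le3B\|x-y\|.$$
Hence $S$ is Lipschitz continuous, and Lemma 2.1(i) applies. ∎

We now construct the graphs. As in Baillon's example [11], the interior of a ball is lifted out of the ball by means of a new coordinate. Here we also use a second copy of the whole space, and the radius of the ball varies from point to point.

LEMMA 4.5. *Let $E=\mathcal H\oplus F$ be a Hilbert space, and regard it as the first summand of $\widehat E=E\oplus E\oplus\mathbb R$. Let $\Phi:\mathcal H\to[0,\infty)$ be bounded, with $\frac12$-Lipschitz gradient, and let $0<c<1$. Then there is a full graph retraction of $\widehat E$ with constant $\sqrt{2+2c}$ whose range $\Gamma$ has the following properties:*

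(i) *$\Gamma$ is at finite Hausdorff distance from $E$;*

(ii) *$\Gamma$ contains every $(h,y)\in E$ with $\|y\|^2\ge\Phi(h)$;*

(iii) *if $x\in\Gamma$ and $h=P_{\mathcal H}x$, then*
$$\|x-h\|^2\ge\min\left\{\Phi(h),\ c^2\left(\Phi(h)+\tfrac3{16}\|\nabla\Phi(h)\|^2\right)\right\}.$$

PROOF. Put $R=\sqrt\Phi$. By Lemma 2.2, $\|\nabla\Phi\|\le R$, so $\|\nabla R\|\le1/2$ where $R>0$. On the open set $\Omega=\{\xi=(h,y):\|y\|<R(h)\}$, write
$$y=\tfrac12R(3t-t^3)\hat y,\qquad0\le t<1,\qquad s=\sqrt{1-t^2},$$
where $\hat y=y/\|y\|$. Define
$$Y(\xi)=\tfrac32s^2\left(-\tfrac12\nabla\Phi(h),\ Rt\hat y\right)\in E,\qquad\beta(\xi)=Rs^3.$$
Extended by zero, $Y$ and $\beta$ are bounded and continuous on $E$, and they are locally Lipschitz continuous in $\Omega$. We claim that the increments between any two points of $E$ satisfy
$$(\Delta\beta)^2+2\langle\Delta\xi,\Delta Y\rangle\le2\|\Delta\xi\|^2.\tag{4.7}$$

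Let a prime denote differentiation along a segment in $\Omega$, and let $Y_1,Y_2$ be the components of $Y$ in $\mathcal H$ and $F$. Since $y-Y_2=Rt^3\hat y$, we have almost everywhere
$$\begin{aligned}2\langle y',y'-Y_2'\rangle-\beta'^2&\ge\big(R(3t-t^3)\big)'(Rt^3)'-\big((Rs^3)'\big)^2\\&=(3t^2-1)R'^2+6tRR't',\\2\langle h',h'-Y_1'\rangle&=2\|h'\|^2-6tRR't'+\tfrac32s^2\langle h',(\nabla\Phi(h))'\rangle.\end{aligned}$$
The mixed terms cancel, and the sum is at least $(2-\frac14-\frac34)\|h'\|^2\ge0$. Integration and the Cauchy–Schwarz inequality give
$$(\Delta\beta)^2/l+2\langle\xi',\Delta Y\rangle\le2l\|\xi'\|^2$$
on every parameter interval of length $l$ whose interior is mapped into $\Omega$. This inequality is trivial if both endpoints lie outside $\Omega$. By the Cauchy–Schwarz inequality, it is preserved when adjacent intervals are joined. Splitting a segment at its first and last points outside $\Omega$, we obtain (4.7).

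Put $k=\sqrt{2+2c}$, $p=\sqrt{k^2-1}$, and
$$\Gamma=\left\{\left(\xi,\ \tfrac cpY(\xi),\ \sqrt c\,\beta(\xi)\right):\xi\in E\right\},\qquad G=\{(p\xi,-\xi,0):\xi\in E\}.$$
For the increments between two points of $\Gamma$, we have $k\|P_G\Delta x\|=\|p\Delta\xi-\frac cp\Delta Y\|$. Therefore
$$k^2\|P_G\Delta x\|^2-\|\Delta x\|^2=c\left(2\|\Delta\xi\|^2-2\langle\Delta\xi,\Delta Y\rangle-(\Delta\beta)^2\right)\ge0.$$
By (4.7), the continuous mapping $pI-\frac cpY$ is strongly monotone, so it is onto [5]. Thus $P_G$ maps $\Gamma$ bijectively onto $G$, with a $k$-Lipschitz inverse $\varphi$. The required retraction is $\varphi\circ P_G$.

Properties (i) and (ii) are clear, and so is (iii) for $\xi\notin\Omega$. In $\Omega$, we have $\Phi-\|y\|^2=\Phi s^4(1-t^2/4)$. Hence
$$\tfrac13\|Y\|^2+\beta^2=\Phi-\|y\|^2+\tfrac3{16}s^4\|\nabla\Phi\|^2\ge\left(1-\frac{\|y\|^2}\Phi\right)\left(\Phi+\tfrac3{16}\|\nabla\Phi\|^2\right).$$
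Since $\|x-h\|^2\ge\|y\|^2+c^2(\frac13\|Y\|^2+\beta^2)$, property (iii) follows. ∎

THEOREM 4.1. *Let $\mathcal H$ be separable, and let $Z$ be a nonempty closed subset of a closed subspace $\mathcal H_0$ of infinite codimension. Consider problems (2.1) in $\mathcal H$ which satisfy (H1)–(H3) with $A=I$. Then*

(1) *$Z$ is the solution set of such a problem with $K<2$ if and only if $Z$ is a PŁ set in $\mathcal H$;*

(2) *$Z$ is always the solution set of such a problem with $K=2$.*

*In both cases, the problem can be taken to be $0=M(x)$, where $M:\mathcal H\to\mathcal H$ is Lipschitz continuous and $(I,\eta)$-accretive with $m=0$.*

PROOF. The necessity in (1) is Theorem 3.1. There is a unitary mapping of $\mathcal H\oplus\ell_2$ onto $\mathcal H$ which fixes $\mathcal H_0$ pointwise. So, by Lemma 2.1(iii), it suffices to construct a $K$-operator on $\mathcal H\oplus\ell_2$ with zero set $Z$.

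*Step 1. The radii.* Choose $\Phi:\mathcal H\to[0,\infty)$ with zero set $Z$ and $\frac14$-Lipschitz gradient. In case (2), take a multiple of the function given by Lemma 2.3 for $d=\operatorname{dist}(\cdot,Z)$. In case (1), take a multiple of the function in Definition 2.3, so that $\|\nabla\Phi\|^2\ge\mu\Phi$ for some $\mu>0$. For $j\ge0$, put
$$\Phi_j=\frac{a_j\Phi}{1+q_j},\qquad q_j=2^{-j}\Phi,\qquad a_j=1-2^{-j-1}.$$
These functions are bounded and increase with $j$. Since $\|\nabla\Phi\|^2\le\Phi/2$, the gradient $\nabla\Phi_j=a_j(1+q_j)^{-2}\nabla\Phi$ has Lipschitz constant at most $\frac14+\sup_{q\ge0}q(1+q)^{-3}<\frac12$.

There are numbers $c_j\in(0,1)$ such that
$$\Phi_{j-1}\le c_j^2\left(\Phi_j+\tfrac3{16}\|\nabla\Phi_j\|^2\right),\qquad j\ge1.\tag{4.8}$$
In case (2), take $c_j^2=a_{j-1}/a_j$, and let $K=2$. In case (1), we have $\Phi_j\ge\frac32\Phi_{j-1}$ where $q_j\ge1$, and $\|\nabla\Phi_j\|^2\ge\mu\Phi_j/16$ where $q_j\le1$. So we can take $c_j=c$ for all $j$, where
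$$c^{-2}=\min\{3/2,\ 1+3\mu/256\},$$
and we fix $K\in(\sqrt{2+2c},2)$. In both cases, $k_j:=\sqrt{2+2c_j}<K$.

*Step 2. The graphs.* Write $\ell_2=\bigoplus_{i\ge1}H_i$ with infinite-dimensional summands, and put $E_j=\mathcal H\oplus\bigoplus_{i>j}H_i$. For $j\ge1$, apply Lemma 4.5 to $E_j,\Phi_j,c_j$. We obtain a full graph retraction $\pi_j=\varphi_j\circ P_{G_j}$ of $\widehat E_j$, whose range $\Gamma_j$ is within some Hausdorff distance $b_j>0$ of $E_j$.

Let $n_1,n_2,\dots$ be positive integers, to be fixed in Step 3. Identify $E_{j-1}$ unitarily with $\widehat E_j^{(n_j)}$ in such a way that each $x\in E_j$ corresponds to $(x,\dots,x)$. This is possible because the orthogonal complements on both sides are separable and infinite-dimensional. Put
$$C_j=\Gamma_j^{n_j}\subset E_{j-1},\qquad O_j=\{(h,y)\in E_j:\|y\|^2\ge\Phi_j(h)\}.$$
The set $C_j$ is the range of the full graph retraction $\Pi_j=0\oplus\pi_j^{(n_j)}$ of $E_0$. We claim that
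$$O_j\subset C_j\subset O_{j-1}.\tag{4.9}$$
The first inclusion follows from Lemma 4.5(ii). For the second, let $x=(x_i)\in C_j$ and $h_i=P_{\mathcal H}x_i$. Then $h=P_{\mathcal H}x$ is the average of the $h_i$. By Lemma 4.5(iii), (4.8), and the convexity of $\|\cdot\|^2+\Phi_{j-1}$,
$$\|x-h\|^2\ge\frac1{n_j}\sum_i\left(\|h_i-h\|^2+\Phi_{j-1}(h_i)\right)\ge\Phi_{j-1}(h).$$
This proves (4.9). Since $\bigcap E_j=\mathcal H$, the closed sets $C_j$ decrease to $Z$.

*Step 3. The links.* We link $\Pi_j$ to $\Pi_{j+1}$, using $k=\max\{k_j,k_{j+1}\}$. The base and the range of $\Pi_{j+1}$ lie in $E_j$. They therefore also define a full graph retraction $\pi'$ of $\widehat E_j$. Its range $C_{j+1}$ is contained in $O_j\subset\Gamma_j$, and is within Hausdorff distance $b_{j+1}$ of the subspace $L=E_{j+1}^{(n_{j+1})}$.

Let $D$ be the closed convex hull of $P_{G_j}C_{j+1}$, and put $\pi=\varphi_j\circ P_D$. The range of $\pi$ contains $C_{j+1}$. Every point of $D$ is within $b_{j+1}$ of $P_{G_j}L$, hence within $2b_{j+1}$ of $P_{G_j}C_{j+1}$. So the range of $\pi$ is within Hausdorff distance $5b_{j+1}$ of $L$. We now have three links:
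$$\Pi_j\longrightarrow0\oplus\pi^{(n_j)}\longrightarrow0\oplus\pi'^{(n_j)}\longrightarrow\Pi_{j+1}.$$
The first is given by Lemma 4.3. The second is given by Lemma 4.4, for a suitable $n_j$. The third is given by Lemma 4.3, on restricting the base to its diagonal.

By Lemma 4.2, for a given $\delta_j>0$ we obtain a $(\delta_j,\delta_{j+1})$-link $S_j$ from $\Pi_j$ to $\Pi_{j+1}$. The numbers $n_j$ and $\delta_{j+1}\le\delta_j/2$ depend only on $k_j,k_{j+1},K,b_{j+1},\delta_j$. Starting with $\delta_1=1$, we can therefore fix all of them before making the identifications in Step 2.

*Step 4. The operator.* Put $N_1=I-\Pi_1$ and $\alpha_1=1$. Suppose that $N_j$ is a $K$-operator which agrees with $\alpha_j(I-\Pi_j)$ for $\|u\|\le\alpha_j\delta_j$. Apply Lemma 4.2 to $N_j$, $\alpha_j(I-\Pi_j)$ and $\alpha_jS_j$. We obtain a $K$-operator $N_{j+1}$ with the corresponding property for some $\alpha_{j+1}\in(0,\alpha_j]$, and it agrees with $N_j$ for $\|u\|\ge\alpha_j\delta_j$. Define
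$$N=(Z\times\{0\})\cup\bigcup_{j\ge1}\{(x,u)\in N_j:\|u\|\ge\alpha_j\delta_j\}.$$
Its zero set is $Z$. Any two points of $N$ belong to $N_j$ for all large $j$, so (2.2) holds.

Given $z\in E_0$, write $z=x_j+u_j$ with $(x_j,u_j)\in N_j$. If $\|u_j\|\ge\alpha_j\delta_j$ for some $j$, then $(x_j,u_j)\in N$. Otherwise, $u_j=\alpha_j(x_j-\Pi_j(x_j))$ for every $j$. Then $\operatorname{dist}(z,C_j)\le2\delta_j\to0$, so $z\in Z$ and $(z,0)\in N$. Thus $I+N$ is onto, and $N$ is a $K$-operator by Lemma 2.1(i). ∎

REMARK 4.1. In $\ell_2$, Theorem 4.1(2) gives problems with $K=2$ which have exactly two solutions, or whose solutions form a circle or a Cantor set. Hence all three assertions of Theorem 3.1 fail at $K=2$. By Theorem 4.1(1), the curve of Example 3.1 is a solution set for some $K<2$. It contains no nonconstant Lipschitz path, so the retraction in Theorem 3.1(2) cannot in general be Lipschitz continuous.

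REMARK 4.2. None of these examples exists in finite dimensions, whatever the value of $K$. There, if a $K$-operator has a zero, the Arzelà–Ascoli theorem gives a sequence $\rho_n\to\infty$ along which the resolvents converge to a $K$-Lipschitz retraction onto the zero set.

REMARK 4.3. Some restriction on the position of $Z$ is needed in Theorem 4.1(2). Suppose that the unit sphere of $\mathcal H$ consists of zeros of a $K$-operator $N$, and write a point $z$ of the open unit ball as $x+u$ with $(x,u)\in N$. If $u\ne0$, then $x+\rho u$ lies on the sphere for some $\rho>1$, contrary to (2.2). So the whole ball consists of zeros. We have not determined the solution sets without the codimension hypothesis, for continuous kernels $\eta$, or in Banach spaces other than Hilbert spaces.
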